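# Multilevel Monte-Carlo for the SCR and other stress tests in Gaussian models, without margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $O(\varepsilon^{-2})$ cost bounds for the expectation of a maximum of conditional expectations rest on a margin condition, which limits the probability of near ties. We ask whether a Gaussian market model provides such a condition by itself. It does not: in the Black-Scholes model, the integrability condition of Alfonsi, Cherchali and Infante Acevedo fails for all exponents when the payoff is generic. However, we prove that a nonzero Gaussian smoothing of any payoff has absolute value below $e^{-u}$ with probability $O(e^{-c\sqrt u})$. The constants do not depend on the dimension, and we find the optimal $c$ for bounded payoffs. This is enough for the antithetic multilevel estimator, suitably retuned, to have cost $O(\varepsilon^{-2})$ without any margin condition. In contrast, the discontinuous aggregation formula for market risk has worst-case cost $\exp((\theta/2+o(1))\log^2\varepsilon)$ over all algorithms, where $\theta$ is an explicit parameter of the model.

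## 1 Introduction

The standard formula of Solvency II derives the Solvency Capital Requirement (SCR) from a short list of stress tests. Each shock produces a loss, each risk module retains its worst loss, and a square-root formula combines the modules. The losses at a future date $t$ are conditional expectations given the market information $X$ at that date. The expected future SCR is therefore a nested expectation
$$I=\mathbb E\left[h\big(\mathbb E[Y^1|X],\dots,\mathbb E[Y^P|X]\big)\phi(X)\right],\tag{1}$$
where $Y^p$ is the pathwise loss under shock $p$ and $\phi$ accounts for discounting or a change of probability.

Gordy and Juneja [11] analysed nested simulation for risk measurement, and Bujok et al. [5] applied an antithetic form of the multilevel Monte-Carlo (MLMC) method of Giles [8] to nested expectations. When $h$ is the maximum, Giles and Goda [9] and Alfonsi, Cherchali and Infante Acevedo [1] obtain a mean-square error (MSE) of order $\varepsilon^2$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$ under moment assumptions alone. Both papers remove the logarithm under a margin condition. In [9], the conditional expectations must separate linearly away from the set of ties. In [1], a negative moment of arbitrarily small order $\eta>0$ is enough. For $h(y)=\max(y,0)$ and $\phi\equiv1$, the hypotheses of [1] include
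$$\mathbb E\left[\frac{\sigma(X)^{1+\eta}}{|\mathbb E[Y|X]|^{\eta}}\right]<\infty,\qquad \sigma(X)^2=\mathrm{Var}(Y|X).\tag{2}$$
Conditions of the same nature are used in [10, 12, 13]. When the law of $(X,Y)$ is unrestricted, the rate $\varepsilon^{-2}$ can be out of reach for convex Lipschitz $h$, even with adaptive sampling: see Nguyen [17] and the account given there of Dewasurendra [7].

Condition (2) bears on the very function that one cannot compute. Yet the market models of [1] are Gaussian, so they smooth the payoff, and any $\eta>0$ would do. Is (2) then automatic? If not, what does hold for every payoff, and is it enough for MLMC? To our knowledge, these questions have not been considered.

Our framework is the following. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm.

- **(A.1)** $Y=\Psi(A\xi+N,U)$, where $\Psi$ is measurable and $X$, $N$, $U$ are independent. The vectors $\xi\in\mathbb R^d$ and $N\in\mathbb R^{d'}$ are standard normal, $\xi$ is a function of $X$, and the matrix $A$ has operator norm at most $\sqrt\theta$, with $\theta>0$.
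- **(A.2)** $Y\in L^2$, and $\phi(X)Y\in L^r$ for some $r\in(2,\infty)$.

Assumption (A.1) says that $Y$ sees the primary scenario only through Gaussian noise. It requires no regularity of $\Psi$. For European payoffs of maturity $T$ in a Black-Scholes model with any number of assets, it holds with $\theta=t/(T-t)$. It also holds for the expected value of sample information [13] in nondegenerate linear Gaussian models. It allows arbitrary path dependence after a date $t'>t$, but it excludes portfolios that record their own past, as the asset liability management (ALM) model of [1] does through book values.

In Section 2 we consider the aggregation functions
$$h(y)=\sqrt{m(y)^{\top}\Sigma\, m(y)},\qquad m_i(y)=\max\Big(0,\max_{p\in\mathcal P_i}y^p\Big),\tag{3}$$
where $\Sigma$ is positive definite and the sets $\mathcal P_i\subset\{1,\dots,P\}$ describe finitely many modules. The plain maximum reduces to one module, since it equals $y^1+\max(0,y^2-y^1,\dots,y^P-y^1)$.

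This paper makes three contributions. First, we prove a dimension-free bound on the probability that $\mathbb E[Y|X]$ is small (Theorem 1). A generic bounded payoff attains this bound, with its constant, and violates (2) for every $\eta$ (Theorem 5). Second, we show that the antithetic MLMC estimator nevertheless reaches the cost $O(\varepsilon^{-2})$, with a tuning that does not involve $\eta$ (Theorem 3 and Proposition 4). Third, we determine the worst-case cost of the full formula for market risk, whose correlation coefficient switches with the dominant interest rate shock (Theorem 7). This cost is not polynomial in $1/\varepsilon$.

The closest precedents of Theorem 1 are the dimension-free sublevel estimates of Carbery and Wright [6] for polynomials, and of Nazarov, Sodin and Volberg [16] for bounded analytic functions in a complex ball. We borrow from [16] the plan of combining localization with a one-dimensional Remez inequality. These estimates give power laws, as does Borell's reverse hypercontractivity [4] for nonnegative payoffs. Theorem 5 shows that no power law holds for signed payoffs. Propagation of smallness for the heat equation, as in [2], is also related, but it is local and its constants depend on the dimension.

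Section 2 contains the small-value estimate, the analysis of MLMC and the Black-Scholes example. Section 3 treats the SCR on market risk. Two technical lemmas are proved in Appendix A.

## 2 Mathematical analysis of near ties and of the MLMC estimator

### 2.1 Small values of a conditional expectation

In this subsection $Y$ is real valued. For $r\in(1,\infty]$, we denote by $r'$ the conjugate exponent.

**Theorem 1.** *Let $r\in(1,\infty]$ and $\beta,\delta\in(0,1)$. There is a constant $C=C(r,\beta,\delta)$ with the following property. Assume (A.1) and $\|Y\|_r\le1$, and let $\lambda\ge1$ satisfy $\mathbb P(|\mathbb E[Y|X]|\ge e^{-\lambda})\ge\beta$. Then, for all $q\ge1$,*
$$\mathbb P\left(|\mathbb E[Y|X]|\le\exp\Big(-(1+\delta)\frac{r'\theta}{4}q^2-C(\lambda+\theta)q\Big)\right)\le e^{-q}.\tag{4}$$
*In particular, for every $Y\in L^r$ satisfying (A.1), either $\mathbb E[Y|X]=0$ a.s. or*
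$$\limsup_{u\to\infty}\frac1{\sqrt u}\log\mathbb P\big(|\mathbb E[Y|X]|\le e^{-u}\big)\le-\frac2{\sqrt{r'\theta}}.\tag{5}$$

**Remark 1.** The theorem applies to the Ornstein-Uhlenbeck operator $x\mapsto\mathbb E[f(\rho x+\sqrt{1-\rho^2}N)]$ in any dimension, with $\theta=\rho^2/(1-\rho^2)$.

**Remark 2.** The parameters $\lambda$ and $\beta$ can be obtained without nested simulation. If $\|Y\|_2\le1$ and $|\mathbb E[Y]|\ge a>0$, the Paley-Zygmund inequality allows $\beta=a^2/4$ and $\lambda=\log(e/a)$.

The proof reduces to one dimension. We call *needle measure* a probability $\nu$ on a compact interval with a continuous density $\varrho$ such that $\varrho(s)e^{s^2/2}$ is log-concave. This notion is invariant under translation. The next lemma is proved in Appendix A.1.

**Lemma 2.** *Let $\nu$ be a needle measure whose density attains its maximum $M$ at $s_*$, and let $b>0$.*

*(i) We have $\nu(\{s:M|s-s_*|>b\})\le2e^{1-b}$.*

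*(ii) Assume that $M|s_*|\le b$. Let $\alpha\ge0$, $\theta>0$, $\lambda\ge1$ and $\kappa=(\alpha+\theta)/2$, and let $G$ be an entire function such that*
$$|G(s+iy)|\le e^{(\alpha s^2+\theta y^2)/2}\ \text{ for }s,y\in\mathbb R,\qquad|G(0)|\ge e^{-\lambda}.\tag{6}$$
*For $\delta\in(0,1)$, there is $C_0=C_0(b,\delta)\ge1$ such that, for all $q\ge1$,*
$$\nu\Big(|G|\le\exp\big(-(1+\delta)\kappa q^2/2-C_0(\lambda+\kappa)q\big)\Big)\le C_0e^{-q}.$$

We also use the localization lemma of Lovász and Simonovits [15], in the form given in [14]. *If $g_1,g_2$ are lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals, there are $x_1,x_2\in\mathbb R^d$ and an affine function $\ell:[0,1]\to\mathbb R_+$ such that*
$$\int_0^1\ell(s)^{d-1}g_i\big((1-s)x_1+sx_2\big)\,ds>0,\qquad i=1,2.$$

*Proof of Theorem 1.* **Step 1: growth along complex lines.** Let $\gamma$ be the law of $\xi$. We set $f(z)=\mathbb E[\Psi(z,U)]$, which is defined for almost every $z$, and $g(x)=\mathbb E[f(Ax+N)]$. Then $\mathbb E[Y|X]=g(\xi)$.

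Let $F(x)=\mathbb E[|f(Ax+N)|^r]$ if $r<\infty$, and $F\equiv1$ if $r=\infty$. Jensen's inequality gives $\int F\,d\gamma\le1$. For $r<\infty$, the function $e^{|Ax|^2/2}F(x)=\mathbb E[|f(N)|^re^{Ax\cdot N}]$ is convex and finite almost everywhere. Hence $F$ is finite and continuous on $\mathbb R^d$. Since $f(N)\in L^r$, the function $g(x)=e^{-|Ax|^2/2}\mathbb E[f(N)e^{Ax\cdot N}]$ is continuous too.

For a unit vector $v$ and $z\in\mathbb R$, a Gaussian change of variable gives
$$g(x+zv)=\mathbb E\Big[f(Ax+N)\,e^{zAv\cdot N-z^2|Av|^2/2}\Big].$$
The right-hand side is entire in $z$. By Hölder's inequality and $|Av|^2\le\theta$, this extension satisfies
$$|g(x+(s+iy)v)|\le F(x)^{1/r}\exp\Big(\frac\theta2\big((r'-1)s^2+y^2\big)\Big).\tag{7}$$

**Step 2: choice of a needle.** Let $u\ge\lambda+2$. The open sets $\mathcal S=\{|g|<2e^{-u}\}$ and $\mathcal B=\{|g|>e^{-\lambda-1}\}$ are disjoint, and $\gamma(\mathcal B)\ge\beta$. We want to bound $\gamma(\mathcal S)$, which we may assume positive. The functions
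$$\frac{\mathbf 1_{\mathcal S}}{\gamma(\mathcal S)}-\frac{1+F}3\qquad\text{and}\qquad\frac{\mathbf 1_{\mathcal B}}{\beta}-\frac{1+F}3$$
are lower semicontinuous, and their $\gamma$-integrals are at least $1/3$. We multiply them by the Gaussian density and apply the localization lemma. This gives a probability $\nu$ on a segment, proportional to $\ell^{d-1}$ times the Gaussian density, such that
$$\nu(\mathcal S)>\frac{\gamma(\mathcal S)}3,\qquad\nu(\mathcal B)>\frac\beta3\Big(1+\int F\,d\nu\Big).$$
The segment meets both $\mathcal S$ and $\mathcal B$, so it is not a point. Parametrized by arc length, $\nu$ is a needle measure.

**Step 3: choice of an origin.** Markov's inequality gives $\nu(F>6/\beta)<\nu(\mathcal B)/2$, so that $\nu(\mathcal B\cap\{F\le6/\beta\})>\beta/6$. We apply Lemma 2(i) with $b=1+\log(12/\beta)$. It shows that the segment contains a point $x_0\in\mathcal B$ with $F(x_0)\le6/\beta$, at distance at most $b/M$ from the mode of $\nu$.

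We take $x_0$ as the origin, denote by $v$ the direction of the segment, and set $G(z)=\frac\beta6g(x_0+zv)$. By (7), $G$ satisfies (6) with $\alpha=(r'-1)\theta$ and with $\lambda'=\lambda+1+\log(6/\beta)$ in place of $\lambda$. Thus $\kappa=r'\theta/2$. Moreover, $|G|\le e^{-u}$ at the points of $\mathcal S$.

Let $\tilde q=q+\log(3C_0)$. Lemma 2(ii) gives $\gamma(\mathcal S)<3\nu(\mathcal S)\le e^{-q}$ as soon as
$$u\ge(1+\delta)\frac{r'\theta}4\tilde q^{\,2}+C_0(\lambda'+\kappa)\tilde q.$$
Since $q,\lambda\ge1$, this condition and $u\ge\lambda+2$ both hold for $u=(1+\delta)\frac{r'\theta}4q^2+C(\lambda+\theta)q$ when $C=C(r,\beta,\delta)$ is large enough. This proves (4).

If $\mathbb E[Y|X]$ is not a.s. zero, the hypotheses hold for $Y/\|Y\|_r$ with some $\lambda$ and $\beta$. Letting $q\to\infty$ and then $\delta\to0$ gives (5). ∎

### 2.2 The antithetic MLMC estimator

**Notation.**

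- We set $Y^0=0$, $E^p_X=\mathbb E[Y^p|X]$ and $E_X=(E^1_X,\dots,E^P_X)$.
- A pair $0\le p<p'\le P$ is *active* if $\mathbb P(Y^p\ne Y^{p'})>0$. The *gap* $\Gamma$ is the minimum of $|E^p_X-E^{p'}_X|$ over the active pairs, and $+\infty$ if there are none.
- Given $X$, let $Y_1,Y_2,\dots$ be i.i.d. with the conditional law of $Y$. We denote by $\widehat E_K$ the mean of the first $K$ samples and by $\widehat E'_K$ the mean of the next $K$.

The antithetic corrections are $\Delta_0=h(\widehat E_1)\phi(X)$ and, for $l\ge1$ and $K=2^{l-1}$,
$$\Delta_l=\Big(h(\widehat E_{2K})-\frac{h(\widehat E_K)+h(\widehat E'_K)}2\Big)\phi(X).$$
With independent copies $\Delta_{l,j}$ of $\Delta_l$, the estimator of [1, 9] is
$$\widehat I^{MLMC}_A=\sum_{l=0}^L\frac1{J_l}\sum_{j=1}^{J_l}\Delta_{l,j},\tag{8}$$
and its cost is $\sum_{l=0}^LJ_l2^l$. We first exclude distinct shocks that are tied in every scenario.

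- **(A.3)** For each active pair, $\mathbb P(E^p_X\ne E^{p'}_X)>0$.

By (5), Assumptions (A.1)–(A.3) imply that $\Gamma>0$ a.s. A number $\lambda$ as in the next statement therefore exists.

**Theorem 3.** *Assume (A.1)–(A.3), let $h$ be given by (3), and let $\lambda\ge1$ satisfy $\mathbb P(\Gamma\ge e^{-\lambda}\|Y\|_2)\ge1/2$. For $\varepsilon\in(0,1)$ and any $\Lambda\ge1$, take*
$$L=\lceil2\log_2(1/\varepsilon)\rceil,\qquad J_l=\Big\lceil\frac{\Lambda\,\varepsilon^{-2}\,2^{-l}}{(1+l/\Lambda)^2}\Big\rceil.\tag{9}$$
*Then the cost is at most $6\Lambda^2\varepsilon^{-2}$, and*
$$\mathrm{MSE}(\widehat I^{MLMC}_A)\le C\,\|\phi(X)Y\|_r^2\Big(1+\frac{\lambda+\theta}\Lambda\Big)^3\varepsilon^2,$$
*where $C$ depends only on $h$ and $r$.*

**Remark 3.** The choice $\Lambda=1$ requires no knowledge of the model and gives the cost $O(\varepsilon^{-2})$. The choice $\Lambda=\lambda+\theta$ shows that a small median gap affects the cost only through its squared logarithm. The dimensions $d$ and $d'$ do not appear.

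**Remark 4.** Assumption (A.3) is automatic when $Y=\Psi(A\xi+N)$ and $A$ is surjective. Indeed, suppose that $E^p_X=E^{p'}_X$ a.s. Step 1 above, with $f=\Psi^p-\Psi^{p'}$, gives $\mathbb E[f(N)e^{y\cdot N}]=0$ for all $y\in\mathbb R^{d'}$. Hence $f=0$ almost everywhere and the pair is not active.

*Proof of Theorem 3.* We may assume that $\|Y\|_2>0$, and we set $\Lambda_0=\lambda+\theta$. For each active pair, we apply Theorem 1 to $(Y^p-Y^{p'})/(2\|Y\|_2)$, with moment exponent $2$, $\beta=\delta=1/2$ and $\lambda+1$ in place of $\lambda$. The threshold in (4) is at least $\exp(-C\Lambda_0q^2)$. A union bound therefore gives
$$\mathbb P(\Gamma\le e^{-u}\|Y\|_2)\le Ce^{-c\sqrt{u/\Lambda_0}},\qquad u\ge0.\tag{10}$$

Let $l\ge1$, $K=2^{l-1}$ and $\rho_l=\max(|\widehat E_K-E_X|,|\widehat E'_K-E_X|)$. We claim that
$$|\Delta_l|\le C|\phi(X)|\,\rho_l\min(1,\rho_l/\Gamma).\tag{11}$$
If $\rho_l>\Gamma/4$, this holds because $h$ is Lipschitz. Otherwise, consider the points $y$ of the segment $[\widehat E_K,\widehat E'_K]$, whose midpoint is $\widehat E_{2K}$, and set $y^0=0$. The coordinates of an inactive pair agree. Those of an active pair are ordered as for $E_X$ and differ by at least $\Gamma/2$. Hence $m$ is affine on the segment, and it either vanishes identically or has a coordinate at least $\Gamma/2$ throughout. The Hessian of $w\mapsto\sqrt{w^\top\Sigma w}$ is bounded by $C/|w|$, so Taylor's formula gives (11).

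We now split the expectation as in [9]. The Marcinkiewicz-Zygmund inequality, applied conditionally on $X$, gives
$$\|\phi(X)\rho_l\|_r\le C2^{-l/2}\|\phi(X)Y\|_r,\qquad\|\rho_l\|_2\le C2^{-l/2}\|Y\|_2.$$
With $\bar r=2r/(r-2)>2$, the second bound and (10) yield
$$\mathbb E\big[\min(1,\rho_l/\Gamma)^{\bar r}\big]\le\mathbb P(\Gamma\le2^{-l/4}\|Y\|_2)+C2^{-l/2}\le Ce^{-c\sqrt{l/\Lambda_0}}.$$
Hölder's inequality in (11) then gives, with a new $c>0$,
$$\mathbb E[\Delta_l^2]\le C\|\phi(X)Y\|_r^2\,2^{-l}e^{-c\sqrt{l/\Lambda_0}}.\tag{12}$$
This also holds for $l=0$. The variance of (8) is thus at most $C\|\phi(X)Y\|_r^2\varepsilon^2$ times
$$\frac1\Lambda\sum_{l\ge0}\Big(1+\frac l\Lambda\Big)^2e^{-c\sqrt{l/\Lambda_0}}\le C\Big(\frac{\Lambda_0}\Lambda+\frac{\Lambda_0^3}{\Lambda^3}\Big).$$

The bias is $\mathbb E[(h(\widehat E_{2^L})-h(E_X))\phi(X)]$. It is bounded by $C\|\phi(X)Y\|_2\,2^{-L/2}$, and $2^{-L/2}\le\varepsilon$. Last, the cost is at most $\Lambda(1+\Lambda)\varepsilon^{-2}+2^{L+1}\le6\Lambda^2\varepsilon^{-2}$. ∎

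**Remark 5.** By (12), the randomization of Rhee and Glynn [18], with level probabilities proportional to $2^{-l}(1+l)^{-2}$, gives an unbiased estimator of $I$ with finite variance and finite expected cost.

By Theorem 1, a tie between two shocks has probability zero or one. A pilot run can tell which case holds, and this removes (A.3).

**Proposition 4.** *Assume (A.1), (A.2) and $Y\in L^4$, and let $h$ be given by (3). Then $I$ can be estimated with MSE $O(\varepsilon^2)$ at cost $O(\varepsilon^{-2})$, by a procedure that uses only the simulated samples. The constant in the MSE depends on the model.*

*Proof.* We draw $\lceil\varepsilon^{-2}\rceil$ primary scenarios with two secondary scenarios each. Let $\widehat D_{p,p'}$ be the empirical mean of $(Y^p_1-Y^{p'}_1)(Y^p_2-Y^{p'}_2)$. It has expectation $D_{p,p'}=\mathbb E[(E^p_X-E^{p'}_X)^2]$ and variance $O(\varepsilon^2)$.

Let $\pi(p)$ be the smallest $p'\in\{0,\dots,p\}$ such that $\widehat D_{p,p'}\le\sqrt\varepsilon$. We run (8)–(9), with $\Lambda=1$ and fresh samples, on $Y^\pi=(Y^{\pi(1)},\dots,Y^{\pi(P)})$. Let $I^\pi$ be the corresponding value of (1). For any $\pi$, the Lipschitz bound $\mathbb E[\Delta_l^2]\le C2^{-l}$ shows that $I^\pi$ is estimated with conditional MSE $O(\varepsilon^2L^3)$.

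We distinguish three events and bound their probabilities by Chebyshev's inequality.

- Some pair has $D_{p,p'}>0$ and $\widehat D_{p,p'}\le\sqrt\varepsilon$. This has probability $O(\varepsilon^2)$, and the conditional MSE for $I$ is $O(1)$.
- The first event fails, but some pair has $D_{p,p'}=0$ and $\widehat D_{p,p'}>\sqrt\varepsilon$. This has probability $O(\varepsilon)$. Here $I^\pi=I$, so the conditional MSE is $O(\varepsilon^2L^3)$.
- Otherwise, $\pi(p)$ is the smallest index with the same conditional expectation as $p$. Then $I^\pi=I$ and $Y^\pi$ satisfies (A.3), so the conditional MSE is $O(\varepsilon^2)$ by Theorem 3.

The three contributions add up to $O(\varepsilon^2)$. ∎

### 2.3 Optimality on a toy example: generic payoffs in the Black-Scholes model

As in the toy example of [1], let $S_t=S_0\exp(\sigma_SW_t-\sigma_S^2t/2)$, $0<t<T$ and $X=S_t$. A shock of relative size $s>-1$, $s\neq0$, on a payoff $\psi$ gives the loss
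$$Y=\psi(S_T)-\psi((1+s)S_T).$$
We set $\theta=t/(T-t)$, $V=W_t/\sqrt{T-t}$ and $N=(W_T-W_t)/\sqrt{T-t}$. Then $V$ is centered normal with variance $\theta$, and $Y$ is a function of $V+N$. Hence (A.1) holds, and so does (A.3) by Remark 4. The same is true with several assets and shocks. Theorem 3 therefore covers every European payoff that satisfies (A.2).

Let $\mathcal C_0$ be the space of continuous payoffs on $(0,\infty)$ that vanish at $0$ and $\infty$, with the uniform norm. It contains the butterfly option used in [1].

**Theorem 5.** *For every $\psi$ in a dense $G_\delta$ subset of $\mathcal C_0$, the following statements hold.*

*(i) The bound (5) for $r=\infty$ is attained:*
$$\limsup_{u\to\infty}\frac1{\sqrt u}\log\mathbb P\big(|\mathbb E[Y|X]|\le e^{-u}\big)=-2\sqrt{\frac{T-t}t}.$$

*(ii) Condition (2) fails for every $\eta>0$.*

*(iii) For every $K_0\in\mathbb N^*$, there are infinitely many $K$ of the form $K_02^l$ such that*
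$$\mathbb E[(\widehat E_K)^+]-\mathbb E[(E_X)^+]\ge K^{-1/2}\exp\big(-4\sqrt{(\log K)/\theta}\big).$$

**Remark 6.** By (iii), the number of levels $L=\lceil\frac2{1+\eta}\log_2(1/\varepsilon)\rceil$ prescribed in [1] leaves a bias of at least $\varepsilon^{1/(1+\eta)+o(1)}$ along a sequence $\varepsilon\to0$. That tuning therefore cannot be kept once the margin condition is dropped.

**Remark 7.** With an upward and a downward shock, $Y^2-Y^1$ has the same form as $Y$, for a dilation of $\psi$. By (ii), the hypothesis of [1] fails generically in that case too.

We write $\mathcal Tf(z)=\mathbb E[f(z+N)]$. The next lemma is proved in Appendix A.2. It rests on the fact that a tiny perturbation of $f$ can create a zero of $\mathcal Tf$ of order almost $x^2/2$ at a distant point $x$.

**Lemma 6.** *Let $f:\mathbb R\to\mathbb R$ be continuous with compact support, and let $\delta>0$. For all large $u$, there are a compact interval $Q_u$ with center $x_u$ and a continuous function $\chi_u$ such that*
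$$|\mathcal T(f-\chi_u)|<e^{-u}\ \text{ on }Q_u,\qquad\mathbb P(V\in Q_u)\ge e^{-(2+\delta)\sqrt{u/\theta}},$$
*and $\sup_z(1+(z-x_u)^2)|\chi_u(z)|\to0$ as $u\to\infty$.*

*Proof of Theorem 5.* Writing $\psi(S_T)=f(V+N)$ identifies $\mathcal C_0$ isometrically with $C_0(\mathbb R)$. We then have $Y=Df(V+N)$ and $\mathbb E[Y|X]=\mathcal TDf(V)$, where
$$Df(z)=f(z)-f(z+a),\qquad a=\frac{\log(1+s)}{\sigma_S\sqrt{T-t}}\ne0.$$
For $n\ge1$, let $O_n$ be the set of $f\in C_0(\mathbb R)$ for which there are $u\ge n$ and a compact interval $Q$ such that
$$\mathbb P(V\in Q)\ge e^{-(2+1/n)\sqrt{u/\theta}},\qquad\max_Q|\mathcal TDf|<e^{-u},\qquad\min_{z\in Q}\mathrm{Var}(Df(z+N))>u^{-2}.\tag{13}$$
This set is open. To prove that it is dense, we take $f$ with compact support and apply Lemma 6 to $Df$ with $\delta=1/n$. The function $\zeta_u(z)=\sum_{j\ge0}\chi_u(z+ja)$ is continuous and satisfies $D\zeta_u=\chi_u$ and $\|\zeta_u\|_\infty\to0$. For $\omega=(2j+1)\pi/a$, we set
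$$\tilde f=f-\zeta_u+u^{-1}\cos(\omega\,\cdot),\qquad\text{so that}\qquad D\tilde f=Df-\chi_u+2u^{-1}\cos(\omega\,\cdot).$$
As $j\to\infty$, the Riemann-Lebesgue lemma gives
$$\mathcal TD\tilde f(z)\to\mathcal T(Df-\chi_u)(z),\qquad\mathrm{Var}(D\tilde f(z+N))\to\mathrm{Var}\big((Df-\chi_u)(z+N)\big)+2u^{-2}.$$
The convergence is uniform on $Q_u$, because $\mathcal T$ maps uniformly bounded families to uniformly Lipschitz ones. Hence $\tilde f$ satisfies (13) for large $j$.

The strict inequalities persist if we multiply $\tilde f$ by a continuous, compactly supported, $[0,1]$-valued function equal to $1$ on a large enough interval. The product belongs to $O_n$ and is within $\|\zeta_u\|_\infty+1/u$ of $f$. Thus $O_n$ is dense, and $\bigcap_nO_n$ is a dense $G_\delta$ by Baire's theorem.

Let $f\in\bigcap_nO_n$, so that (13) holds along a sequence $u\to\infty$. In particular $Y$ is not a.s. zero, and neither is $\mathbb E[Y|X]$, by Remark 4. Statement (i) follows from (5) and (13). The expectation in (2) is at least $u^{-1-\eta}e^{\eta u-3\sqrt{u/\theta}}$ along the sequence, which proves (ii).

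For (iii), the conditional bias given $X$ is nonnegative by Jensen's inequality. It is also at least $\frac12\mathbb E[|\widehat E_K-E_X|\,|X]-2|E_X|$. Given $X$, the variable $\sqrt K(\widehat E_K-E_X)$ has variance $\sigma(X)^2$, and its fourth moment is bounded uniformly in $K$ and $X$. By Hölder's inequality, its first absolute moment is at least $c\,\sigma(X)^3$.

We choose $K=K_02^l\in[e^u,2e^u)$. On $\{V\in Q\}$, the conditional bias is then at least $c'u^{-3}K^{-1/2}$ for large $u$. This event has probability at least $e^{-3\sqrt{u/\theta}}$, and (iii) follows. ∎

## 3 Calculation of the SCR on market risk

### 3.1 The stock and short-rate model

In [1], the stock follows a Black-Scholes dynamics and the short rate is $x_t+\varphi(t)$, where $x$ is an Ornstein-Uhlenbeck process and $\varphi$ is deterministic. We assume that the two driving noises are not perfectly correlated, and we fix $t'>t$.

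The vector $Z=(\log S_{t'},x_{t'},\int_t^{t'}x_s\,ds)$ is the sum of an affine function of the Gaussian vector $(\log S_t,x_t)$ and of a nondegenerate Gaussian vector independent of the past. After an affine change of coordinates, $Z$ therefore has the form $A\xi+N$. Let $U$ be the Brownian increments after $t'$. Then (A.1) holds under two conditions:

- the cash flows are measurable functions of the market from $t'$ on;
- the shocks are fixed in advance, as a factor on $S$ or a deterministic change of $\varphi$.

The change to the real-world probability goes into $\phi$. Book values recorded up to $t$, and shock sizes computed from the yield curve at $t$, are not covered. Some restriction of this kind is needed for Theorem 1: if $Y$ may depend freely on $X$, the example $Y=g(X)+N$ produces any conditional expectation.

### 3.2 The cost of the aggregation formula

Let $y^1,y^2,y^3$ be the losses under the equity shock and under the upward and downward interest rate shocks. With $m_1=\max(y^1,0)$ and $m_2=\max(y^2,y^3,0)$, the formula for market risk used in [1] is
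$$h^{mkt}(y)=\sqrt{m_1^2+m_2^2+\mathbf 1_{y^3>y^2}\,m_1m_2}.\tag{14}$$
The discontinuity had little effect in the experiments of [1]. We now show that it governs the worst case.

We take $\phi\equiv1$. Let $\mathcal M_\theta$ be the class of all models satisfying (A.1), in any dimension, such that $\Psi$ takes values in $[-1,1]^3$ and $\mathbb P(\Gamma\ge1/8)\ge1/2$. We consider randomized algorithms that know $A$ and the law of $U$, and evaluate $\Psi$ at adaptively chosen points. Let $\mathrm{comp}(\varepsilon)$ be the smallest budget of evaluations with which such an algorithm estimates (1) with MSE at most $\varepsilon^2$ throughout $\mathcal M_\theta$.

If the indicator in (14) is frozen at $0$ or $1$, the formula has the form (3), and Theorem 3 with $\lambda=3$ gives $\mathrm{comp}(\varepsilon)=O(\varepsilon^{-2})$.

**Theorem 7.** *For $h=h^{mkt}$ and every $\theta>0$,*
$$\mathrm{comp}(\varepsilon)=\exp\Big(\Big(\frac\theta2+o(1)\Big)\log^2\varepsilon\Big)\qquad\text{as }\varepsilon\to0.$$
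*The upper bound is achieved by the nested Monte-Carlo estimator. The lower bound already holds for $d=d'=1$.*

*Proof.* **Upper bound.** For $y,\mu\in[-1,1]^3$, we have
$$|h^{mkt}(y)-h^{mkt}(\mu)|\le C|y-\mu|+C|\mathbf 1_{y^3>y^2}-\mathbf 1_{\mu^3>\mu^2}|.$$
We use this with $y=\widehat E_K$ and $\mu=E_X$. If the pair $(2,3)$ is not active, the indicators agree. Otherwise, we apply Theorem 1 to $(Y^3-Y^2)/2$ with $r=\infty$, $\beta=1/2$, $\lambda=3$ and $q=|\log\varepsilon|$. Uniformly on $\mathcal M_\theta$, this gives
$$\mathbb P(|E^3_X-E^2_X|\le2e^{-u})\le\varepsilon,\qquad u=(1+\delta)\frac\theta4\log^2\varepsilon+O(|\log\varepsilon|).$$
By Chebyshev's inequality, the indicators differ with probability at most $\varepsilon+e^{2u}/K$.

We take $K=\lceil\varepsilon^{-2}e^{2u}\rceil$ and average $J=\lceil\varepsilon^{-2}\rceil$ independent copies of $h^{mkt}(\widehat E_K)$. The MSE is at most $C\varepsilon^2$, and $\log(JK)=(1+\delta)\frac\theta2\log^2\varepsilon+O(|\log\varepsilon|)$. It remains to rescale $\varepsilon$ by a constant and to let $\delta\to0$.

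**Lower bound.** We use the classical method of testing between two random inputs. Let $d=d'=1$ and $V=\sqrt\theta\,\xi$. To a measurable $f:\mathbb R\to[-1,1]$ we associate the model
$$Y=\Big(1,\ \frac12,\ \frac{1+f(V+N)}2\Big).$$
It belongs to $\mathcal M_\theta$ whenever $\mathbb P(\mathcal Tf(V)\in[\frac14,\frac34])\ge\frac12$. Its value is $I(f)=\mathbb E[\bar h(\mathcal Tf(V))]$, where $\bar h(v)=h^{mkt}(1,\frac12,\frac{1+v}2)$. The function $\bar h$ is nondecreasing and continuous except at $0$, where it jumps by $(\sqrt7-\sqrt5)/2>1/5$.

We fix a continuous, compactly supported $f_0$ with values in $[0,\frac12]$ such that $\mathbb P(\mathcal Tf_0(V)\ge0.4)\ge3/4$. We apply Lemma 6 to $f_0$ with
$$u=\frac{\theta\log^2(40\varepsilon)}{(2+\delta)^2},$$
and we set $f^\pm=f_0-\chi_u\pm e^{-u}$. For small $\varepsilon$ we have $\|f^\pm-f_0\|_\infty\le0.1$. Hence $|f^\pm|\le0.6$ and $\mathbb P(\mathcal Tf^\pm(V)\in[0.3,0.6])\ge3/4$. Moreover, $\mathcal Tf^-<\mathcal Tf^+$ everywhere and $\mathcal Tf^-<0<\mathcal Tf^+$ on $Q_u$. Therefore
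$$I(f^+)-I(f^-)\ge\tfrac15\mathbb P(V\in Q_u)\ge8\varepsilon.$$

Let $F^\pm_n$ be the random function whose values on the cells $[j/n,(j+1)/n)$, $j\in\mathbb Z$, are independent signs with means $f^\pm(j/n)$. For each $z$, the mean of $\mathcal TF_n^\pm(z)$ tends to $\mathcal Tf^\pm(z)$, and its variance is at most $1/n$. Hence $\mathcal TF^\pm_n(V)\to\mathcal Tf^\pm(V)$ in probability. The limit is a.s. nonzero, since $\mathcal Tf^\pm$ is analytic and not identically zero. It follows that $I(F_n^\pm)\to I(f^\pm)$ in probability, and that the model of $F_n^\pm$ belongs to $\mathcal M_\theta$ with probability tending to one.

Consider an algorithm with budget $B$ and MSE at most $\varepsilon^2$ on $\mathcal M_\theta$. On each model of the class, its error is at most $3\varepsilon$ with probability at least $8/9$. We compare its output with $(I(f^+)+I(f^-))/2$. This shows that the laws of the output under $F^+_n$ and $F_n^-$ are at total variation distance at least $7/9-o(1)$ as $n\to\infty$.

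On the other hand, each evaluation reveals at most one new sign. The Kullback-Leibler divergence between the two laws of this sign is at most their $\chi^2$ divergence, which is at most $(2e^{-u})^2/(1-0.6^2)\le7e^{-2u}$. The chain rule and Pinsker's inequality give $2(7/9)^2\le7Be^{-2u}$. Hence $B\ge e^{2u}/7$, and we conclude by letting $\delta\to0$. ∎

**Remark 8.** The same proof applies to the probability $\mathbb P(E^3_X>E^2_X)$, with $\bar h=\mathbf 1_{(0,\infty)}$. For nested loss probabilities, the density assumption behind the polynomial cost bounds of [10, 11] thus cannot be replaced by Gaussian smoothing alone.

## Appendix A. Technical proofs for Theorems 1, 5 and 7

### A.1 Entire functions on a needle

We start with a Remez-type estimate. The interpolation argument is classical. The point is to obtain the sharp coefficient $\kappa$ in front of $x^2$, which comes from multiplying $G$ by a suitable Gaussian factor.

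**Lemma 8.** *Let $G$ satisfy (6). Let $\tau\in(0,1)$, $0<\ell\le2$ and $x\in\mathbb R$ with $|x|\ge\ell$, and set*
$$k=\Big\lceil e^{2\tau}\kappa\Big(|x|+\frac4\tau\Big)^2+\frac{\lambda+\log(4/\tau)}\tau\Big\rceil.\tag{15}$$
*For every $u$, the set $E=\{s\in[x-\ell,x+\ell]:|G(s)|\le e^{-u}\}$ has Lebesgue measure*
$$|E|\le2e(|x|+\ell)\,e^{-(u-\lambda-1)/k}.$$

*Proof.* We may assume that $|E|>0$ and, replacing $G(z)$ by $G(-z)$ if necessary, that $x>0$. Let $H(z)=G(z)\exp(\kappa(z-x)^2/2-\alpha z^2/2)$. From (6), $\alpha+\theta=2\kappa$ and $\ell\le x$, we get
$$|H(z)|\le e^{\kappa|z-x|^2/2}\ \text{ on }\mathbb C,\qquad|H(0)|\ge e^{\kappa x^2/2-\lambda},\qquad|H|\le e^{\kappa x^2/2-u}\ \text{ on }E.$$

Since $E$ is compact, there are $s_0<\dots<s_k$ in $E$ with $|E\cap(-\infty,s_j]|=j|E|/k$. They satisfy $|s_i-s_j|\ge|i-j||E|/k$. The Lagrange polynomial $\Pi$ that interpolates $H$ at these points therefore satisfies
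$$|\Pi(0)|\le e^{\kappa x^2/2-u}\Big(\frac{k(x+\ell)}{|E|}\Big)^k\sum_{j=0}^k\frac1{j!(k-j)!}\le e^{\kappa x^2/2-u}\Big(\frac{2e(x+\ell)}{|E|}\Big)^k.$$

Let $R=\ell+e^\tau(x+\ell)$. Hermite's formula for the remainder reads
$$H(0)-\Pi(0)=\frac1{2\pi i}\oint_{|z-x|=R}\frac{H(z)}z\prod_{j=0}^k\frac{-s_j}{z-s_j}\,dz.$$
Each factor of the product has modulus at most $(x+\ell)/(R-\ell)=e^{-\tau}$, and $R/(R-x)\le1/(1-e^{-\tau})\le2/\tau$. Thus
$$|H(0)-\Pi(0)|\le\frac2\tau\, e^{\kappa R^2/2-\tau k}.$$
We have $R-x\le\tau e^\tau(x+4/\tau)$ and $R+x\le2e^\tau(x+4/\tau)$. Hence (15) gives $\tau k\ge\kappa(R^2-x^2)/2+\lambda+\log(4/\tau)$, and the remainder is at most $\frac12e^{\kappa x^2/2-\lambda}$. It follows that $\frac12e^{-\lambda}\le e^{-u}(2e(x+\ell)/|E|)^k$, which gives the claim. ∎

*Proof of Lemma 2.* The function $-\log\varrho$ is $1$-strongly convex and minimal at $s_*$. Hence $\varrho(s)\le Me^{-(s-s_*)^2/2}$, and integration gives $1/M\le\sqrt{2\pi}$. If $\varrho(s)=Me^{-y}$, log-concavity between $s_*$ and $s$ gives
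$$1\ge M|s-s_*|\int_0^1e^{-vy}dv\ge\frac{M|s-s_*|}{1+y}.$$
We have thus shown that
$$\varrho(s)\le M\exp\Big(-\max\Big\{\frac{(s-s_*)^2}2,\ M|s-s_*|-1\Big\}\Big),\tag{16}$$
and (i) follows by integration.

For (ii), we choose $\tau\in(0,1)$, depending only on $\delta$, such that $\tilde\kappa:=\kappa e^{3\tau}/(1-\tau)\le(1+\delta)\kappa$. We cover $\mathbb R$ by the intervals $Q_j=[j/M,(j+1)/M]$, $j\in\mathbb Z$. Their half-length is $\ell=1/(2M)\le2$, and their centers satisfy $|x_j|\ge\ell$. Let $y_j$ be the distance from $s_*$ to $Q_j$, and let $w_j=(1-\tau)y_j^2/2$. Since $M|s_*|\le b$, we have
$$|x_j|\le y_j+3(b+1),\qquad My_j\ge|j|-1-b,\qquad M(|x_j|+\ell)\le|j|+1.$$
Bounding the maximum in (16) from below by a convex combination, we get
$$\sup_{Q_j}\varrho\le Me^{-w_j-\tau(|j|-2-b)}.$$

Let $k_j$ be the integer (15) for $x=x_j$. The inequality $(y+c)^2\le e^\tau y^2+(1+1/\tau)c^2$ gives $k_j\le2\tilde\kappa w_j+C_1(\lambda+\kappa)$, with $C_1=C_1(b,\delta)$. We set
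$$u=\tilde\kappa q^2/2+C_1(\lambda+\kappa)q+\lambda+1.$$
Then $(q-w_j)k_j\le u-\lambda-1$ for every $j$. Indeed, this is clear if $w_j>q$, and otherwise it follows from $w_j(q-w_j)\le q^2/4$. Lemma 8 now gives
$$\nu\big(Q_j\cap\{|G|\le e^{-u}\}\big)\le2e(|j|+1)\,e^{-\tau(|j|-2-b)}\,e^{-q}.$$
We sum over $j$. Since $u\le(1+\delta)\kappa q^2/2+(C_1+2)(\lambda+\kappa)q$, this proves (ii). ∎

### A.2 Zeros of high order

Gaussian convolution sends Hermite functions to monomials times a Gaussian factor, as in Bargmann [3]. This suggests the following construction.

*Proof of Lemma 6.* We choose $0<c'<c<1/2$ with $\sqrt{2/c'}<2+\delta$, and we set $x=x_u=(2\theta u/c')^{1/4}$ and $k=\lceil cx^2\rceil$. Let $(e_j)_{j\ge0}$ be the orthonormal Hermite functions of $L^2(\mathbb R)$, so that $e_j(z)$ is $e^{-z^2/2}$ times a polynomial of degree $j$. We define $\chi_u$ as the orthogonal projection of $f$ on the span of the functions $e_j(\cdot-x)$, $j<k$.

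With $\mathcal K(z)=\sum_{j<k}e_j(z)^2$, the Cauchy-Schwarz inequality gives
$$|\chi_u(z)|\le\mathcal K(z-x)^{1/2}\int|f(y)|\,\mathcal K(y-x)^{1/2}dy.\tag{17}$$
Mehler's formula states that $\sum_{j\ge0}e^{-2\omega j}e_j(z)^2=(\pi(1-e^{-4\omega}))^{-1/2}e^{-z^2\tanh\omega}$ for $\omega>0$. Hence
$$\mathcal K(z)\le\big(\pi(1-e^{-4\omega})\big)^{-1/2}\exp(2k\omega-z^2\tanh\omega).$$
We use this bound twice. Since $2c<1$, we can fix $\omega$ with $\tanh\omega>2c\omega$. As $f$ has compact support, the integral in (17) is then $O(e^{-c''x^2})$ for some $c''>0$. Taking instead $\omega=1/k$ gives $\mathcal K(z)\le Ck^{1/2}e^{-z^2/(2k)}$, so that $(1+z^2)\mathcal K(z)^{1/2}\le Ck^{5/4}$. Therefore $\sup_z(1+(z-x)^2)|\chi_u(z)|\to0$.

The $j$-th derivative of $\mathcal T(f-\chi_u)$ at $x$ is the integral of $f-\chi_u$ against $e^{-(z-x)^2/2}$ times a polynomial of degree $j$. It vanishes for $j<k$, by orthogonality. By (7), applied with $A=1$ and $r=\infty$, the entire function $\mathcal T(f-\chi_u)$ is bounded on the disc $|z-x|\le1$ by $e^{1/2}\|f-\chi_u\|_\infty\le C$. The Schwarz lemma then gives $|\mathcal T(f-\chi_u)(z)|\le C|z-x|^k$ on this disc.

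Let $Q_u$ be the interval with center $x$ and half-length $e^{-x^2/(2\theta)}$. On $Q_u$ we have, for large $u$,
$$|\mathcal T(f-\chi_u)|\le Ce^{-cx^4/(2\theta)}=Ce^{-cu/c'}<e^{-u}.$$
Last, $\mathbb P(V\in Q_u)=\exp(-(1+o(1))x^2/\theta)$ and $x^2/\theta=\sqrt{2/c'}\sqrt{u/\theta}$. The choice of $c'$ gives the required lower bound on this probability. ∎
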